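# An Equivalent Kernel for Delaunay Interpolation of High-Dimensional Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Error bounds for piecewise linear interpolation depend on the size of the simplex containing the query, so they say little about sparse data. This paper determines what the Delaunay interpolant computes without assuming that simplices are small. The data sites are independent samples from any log-concave density on $\mathbb R^d$, and their number $n$ is at least $1+\varepsilon$ times the number at which the query enters their convex hull. As $d\to\infty$, the interpolant of a bounded function approaches, in probability, the average of that function against an explicit kernel. The convergence is uniform in the density, the query, the function, and $n$. The squared interpolation weights sum to order $1/d$, so independent noise is averaged away. For uniform data and queries in the unit hypercube, and functions of a fixed number of coordinates, the limit is identified as a tensor product smoother whenever $(\log n)/d$ converges to a noncritical value. This includes the range where queries must be projected onto the convex hull.

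**Keywords** interpolation · regression · Delaunay triangulation · high dimension · equivalent kernel

## 1 Introduction

Interpolants are usually reserved for dense and accurate data. Lux, Watson, Chang, Hong, and Cameron [15] nevertheless found several interpolants to be competitive with regressors on noisy data sets with a few thousand points in up to 28 dimensions. They also bounded the error of linear interpolation for functions with Lipschitz gradient. That bound does not explain the experiments, because it ignores noise and grows with the squared distance to the data. This distance is of order $\sqrt d$ for a typical point of the unit hypercube, even when there are exponentially many observations.

Other analyses also need small simplices. Waldron [19] gave the sharp worst case error on a simplex, Rajan [16] showed that the Delaunay triangulation minimizes the corresponding quantity, and Williams and Wintraecken [20] bounded gradient errors on protected meshes. For uniform data in a simple polytope, Belkin, Hsu, and Mitra [2] showed that the mean squared error is at most $2/(d+2)$ times the noise variance as $n\to\infty$ with $d$ fixed. In that limit the bias vanishes because the simplices shrink. Lombardi [14] found the mean kernel of the interpolant for homogeneous random data, analytically in one dimension and numerically in two.

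This work identifies the interpolant itself in high dimension, much as Silverman's equivalent kernel [17] identifies the smoothing spline. Let the sites be independent with a log-concave law $\mu$, such as a Gaussian or the uniform law on a convex body, and let $z$ be interior to its support. There are an explicit sample size $n_*$ and an explicit probability measure $K_n$ such that, for $n\ge(1+\varepsilon)n_*$ and any measurable $|f|\le1$, the Delaunay weights $w_i$ at $z$ satisfy

$$\sum_i w_if\big(x^{(i)}\big)=\int f\,dK_n+o(1),\qquad \sum_i w_i^2\le \frac Cd$$

with probability tending to one as $d\to\infty$. No smoothness of $f$, independence of coordinates, or upper bound on $n$ is needed. For $n\le(1-\varepsilon)n_*$ the interpolant is undefined at $z$ with high probability.

Sections 2 and 3 define the kernel and the interpolant. Section 4 fixes conventions and lists the published results that are used. Section 5 proves the main theorem, and Section 6 evaluates the limit on the unit hypercube. Section 7 discusses consequences and limitations, and Section 8 concludes.

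## 2 Multivariate Regression

Let $G$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. Write $t_+=\max(t,0)$ and $t_-=(-t)_+$, and define

$$\psi(t)=E(t+G)_+,\qquad \Psi(t)=E(t+G)_+^2 .$$

Then $\Psi'=2\psi$, $\psi'=\Phi$, and $\Psi(t)=\Phi(t)+t\psi(t)$. For $t<0$, $\psi(t)\le\varphi(t)/t^2$.

Throughout, $\mu$ has a log-concave density on $\mathbb R^d$ and $z$ is interior to its support. Define $n_*=n_*(z)\ge2d$ by

$$\frac d{n_*}=\min_{\theta\in\mathbb R^d}\int\Psi\big(\langle\theta,x-z\rangle\big)\,d\mu(x).$$

A *profile* of size $n$, where $n$ may be real, is a function

$$a(x)=q\big(t-\|x-z\|^2\big)+\langle\theta,x-z\rangle,\qquad q\ge0,$$

whose $d+2$ parameters satisfy the $d+2$ equations

$$\int (x-z)\,\psi(a)\,d\mu=0,\qquad \int a\,\psi(a)\,d\mu=0,\qquad n\int\Phi(a)\,d\mu=d. \tag{1}$$

These imply $n\int\Psi(a)\,d\mu=d$. Lemma 2 shows that there is exactly one profile of each size $n\ge n_*$. Its *kernel* is

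$$K_n(dx)=\frac{\psi(a(x))\,\mu(dx)}{\int\psi(a)\,d\mu}.$$

For $n>n_*$, the kernel averages over a soft ball that holds about $d$ of the $n$ sites. The ball is displaced from $z$ so that the kernel has mean $z$, and hence affine functions are reproduced.

The function $\Psi$ is familiar from Gardner's capacity calculation [9] and the Gaussian min-max theorem [18], which suggested (1). The formula for $n_*$ has the form of the separability threshold of Candès and Sur [5], and general bounds on such sample sizes appear in [11]. Here $n_*$ serves only to locate the range in which the interpolant exists.

## 3 Multivariate Interpolation

Let $x^{(1)},\dots,x^{(n)}$ be independent with law $\mu$. A *weight vector* has nonnegative entries that sum to one. It is *feasible* if $\sum_iw_ix^{(i)}=z$. When $z$ is in the convex hull of the sites, its Delaunay weights are the feasible vector minimizing

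$$\sum_i w_i\big\|x^{(i)}-z\big\|^2$$

(see [16]). Almost surely the minimizer is unique and has at most $d+1$ nonzero entries. The interpolant is $\hat f(z)=\sum_iw_if(x^{(i)})$. Since $q\ge0$, the Delaunay weights maximize $\sum_iw_ia(x^{(i)})$ among feasible vectors, for every profile $a$.

## 4 Measuring Error

All limits are taken as $d\to\infty$ along arbitrary sequences of $\mu$, $z$, $n$, and $f$, so the conclusions are uniform in these objects. An event holds *with high probability* (whp) if its probability tends to one. The letters $c,C$ denote positive absolute constants that may change, and subscripts show any other dependence. Distribution functions are compared in the Kolmogorov-Smirnov (KS) metric.

Call a random vector $y\in\mathbb R^d$ *standard* if it is log-concave with identity covariance and $\|Ey\|\le C$. The following results are used.

- **(F1)** Sums of independent log-concave vectors are log-concave. If $y$ is log-concave and $h$ is concave, then $t\mapsto P(h(y)\ge t)$ is log-concave. Both follow from Prékopa's theorem [4].
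- **(F2)** If $y$ is standard and $\|\theta\|=1$, then $Ee^{c|\langle\theta,y\rangle|}\le C$, and $\langle\theta,y\rangle$ has density at most one [4].
- **(F3)** A log-concave vector with identity covariance has density at most $C^d$ [13].
- **(F4)** A standard vector satisfies $\operatorname{Var}h(y)\le C\log d\;E\|\nabla h(y)\|^2$ [12]. Hence $E(y^tAy-\operatorname{tr}A)^2\le C\log d\,\|A\|_F^2$ for symmetric $A$.
- **(F5)** A martingale difference array has sums tending in law to $N(0,\rho^2)$ if its summed conditional variances tend to $\rho^2$ in probability and its summed fourth moments tend to zero [10].

The Efron-Stein inequality is used in the form $\operatorname{Var}F\le\sum_iE(F-F_i)^2$, where $F_i$ does not depend on the $i$th sample.

## 5 Theoretical Results

The proof compares the Delaunay linear program with a version whose objective is perturbed by a small multiple of $f$. Only $O(d)$ sites matter, however large $n$ is. A smoothed dual problem on those sites gives a certificate that also controls the remaining ones.

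### 5.1 The Kernel

**Lemma 1** Let $a$ be a profile of size $n_0$ with kernel $K$, and let $\sigma=(n_0/d)\mu$. There is an absolute $\beta\ge1$ such that

$$Z=\int e^{-\beta a_-}d\sigma\quad\text{and}\quad\zeta=\int\psi(a)\,d\sigma$$

lie in $[c,C]$. The probability measure $\nu=Z^{-1}e^{-\beta a_-}\sigma$ is log-concave, and $\int e^{c|a|}d\nu\le C$. The vector $y=\operatorname{Cov}(\nu)^{-1/2}(x-z)$ is standard under $\nu$.

*Proof.* The function $M(t)=\sigma\{a\ge t\}$ is nonincreasing and log-concave. By (1),

$$\int M\varphi\,dt=\int2M\psi\,dt=1,\qquad M\le1/\Psi .$$

If $M(-1)>M(-2)/e$, then $M(t)\le M(-2)e^{|t+2|}$ for all $t$, so $1\le CM(-2)$. Otherwise $M(t)\le M(-2)e^{-(t+1)}$ for $t\ge-2$. Since $2\psi\le\varphi/2$ on $(-\infty,-2]$, this gives $1\le\frac12+CM(-2)$. In both cases $M(-2)\ge c$.

Now $M(-3)\le C$, and $M(t_1)\le M(-2)/e$ for an absolute $t_1$. Log-concavity gives $M(-t)\le Ce^{\beta_0t}$ and $M(t)\le Ce^{-ct}$ for $t\ge0$, with $\beta_0\ge0$ absolute. Taking $\beta=\beta_0+1$ proves the integral bounds. The measure $\nu$ is log-concave because $-a_-$ is concave.

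Finally, $dK/d\nu\le C(1+|a|)$ and $\int y\,dK=0$. The Cauchy-Schwarz inequality gives $\|\int y\,d\nu\|\le\|dK/d\nu\|_{L^2(\nu)}\le C$. □

**Lemma 2** There is exactly one profile of each size $n\ge n_*$. If $n_*\le n_0\le n\le(1+\varepsilon)n_0$, then $\|K_n-K_{n_0}\|_{TV}\le C\sqrt\varepsilon$.

*Proof.* For $t>0$ let

$$g(t)=\min_{q\ge0,\ \theta}\int\Psi\big(q(t-\|x-z\|^2)+\langle\theta,x-z\rangle\big)\,d\mu .$$

For $(q,\theta)\ne0$, the argument of $\Psi$ is positive on a set of positive measure. The convex objective is therefore coercive, locally uniformly in $t$, and $g$ is continuous.

The minimizer $\theta_*$ defining $n_*$ gives a linear profile of size $n_*$. For $t_*=\int\|x-z\|^2dK_{n_*}$ the point $(0,\theta_*)$ is stationary, so $g(t_*)=d/n_*$. Taking $(q,\theta)=(1/t,0)$ shows that $g(t)\to0$ as $t\to0$. For $n>n_*$, choose $t$ with $g(t)=d/n$. The minimizer has $q>0$, and stationarity gives (1).

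Let $a,a'$ be profiles of sizes $n\ge n_0$. Their parameters $t,t'$ can be taken to be the second moments of their kernels about $z$. Put $U=a(x)+G$ and $U'=a'(x)+G$, with $x\sim\mu$. If $t'\ge t$, then $EU_+(U'-U)=q'(t'-t)\int\psi(a)d\mu\ge0$. The pointwise inequality

$$(U'_+-U_+)^2\le (U'_+)^2-U_+^2-2U_+(U'-U)$$

gives $E(U'_+-U_+)^2\le d/n_0-d/n$. If $t\ge t'$, exchanging the profiles gives the upper bound $d/n-d/n_0\le0$. The case $n=n_0$ proves uniqueness. Since $P(U>0)+P(U'>0)\le2d/n_0$, Cauchy-Schwarz gives

$$\int|\psi(a')-\psi(a)|\,d\mu\le\sqrt{2\varepsilon}\,d/n_0 .$$

By Lemma 1, $\int\psi(a')d\mu\ge cd/n_0$, which completes the proof. □

### 5.2 A Smoothed Dual Problem

The next lemma uses the leave-one-out method of El Karoui [8]. Related descriptions of non-Gaussian risk minimization appear in [21,22], and [21] splits the score into a deterministic direction and independent Gaussian noise, as is done here. A full proof is included because the offsets below may be discontinuous functions of the data.

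Fix $\lambda\in(0,1)$ and a smooth $\ell$ with $\ell=0$ on $(-\infty,0]$, $0\le\ell''\le1$, and $\ell''=1$ on $[\lambda,\infty)$. Then

$$t_+\le\sqrt{2\ell(t)}+\lambda. \tag{2}$$

**Lemma 3** Fix $\Lambda,\alpha>0$. Let $y^\circ$ be standard. Let $(b_i,y_i)$, $i\le N$, be independent copies of one pair, independent of $y^\circ$, with $N/d\to\alpha$. Suppose $|b_i|\le\Lambda$ and the law of $y_i$ is at most $\Lambda$ times that of $y^\circ$. Let $\eta$ minimize

$$L(\eta)=\sum_{i\le N}\ell\big(b_i+\langle\eta,y_i\rangle\big)+\frac{\lambda d}2\|\eta\|^2,$$

and let $m=E\eta$. Along a subsequence, $(b_1,\langle m,y_1\rangle)\to(b,u)$ in law, $\|m\|\to\bar m$, and there are constants $\rho,V\ge0$ with the following properties, where $G$ is independent of $(b,u)$.

1. $L(\eta)/d\to V$ in probability.
2. The conditional law of $\langle\eta-m,y^\circ\rangle$ given $\eta$ tends weakly to $N(0,\rho^2)$, in probability.
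3. $\big(\alpha E(b+u+\rho G)_+^2\big)^{1/2}\le\rho+\sqrt{2V}+\lambda\sqrt\alpha$.
4. If $\alpha E(b+G)_+^2\le1$, then $V\le\lambda$ and $\bar m^2+\rho^2\le\rho$.

*Proof.* Constants in this proof may depend on $\Lambda,\alpha,\lambda,\ell$. Write $\xi\prec s$ if $\|\xi\|_{L^p}\le s\,d^{o(1)}$ for each fixed $p$, uniformly over sample indices. This relation is preserved by products, conditional expectations, and maxima over $N$ indices.

By (F2), $\|y_i\|\prec\sqrt d$. Also $\langle v,y_i\rangle\prec s$ if $v$ is independent of $y_i$ and $\|v\|\prec s$. A Chernoff bound on a net of size $5^d$ gives

$$\Gamma=\sup_{\|\theta\|=1}\sum_j|\langle\theta,y_j\rangle|\prec d .$$

*Removing one sample.* Let $L_i$ omit the $i$th term, let $\eta^i$ be its minimizer, and let $H_i=\nabla^2L_i(\eta^i)$. Comparison with the value at zero shows that $\eta$ and $\eta^i$ are bounded. Put

$$r_i=b_i+\langle\eta,y_i\rangle,\quad h_i=b_i+\langle\eta^i,y_i\rangle,\quad g_i=\ell'(r_i),\quad\Delta_i=\eta-\eta^i .$$

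Since $\nabla L_i(\eta)=-g_iy_i$, strong convexity gives $g_i(r_i-h_i)\le0$ and $\|\Delta_i\|\le g_i\|y_i\|/(\lambda d)$. In particular $0\le g_i\le|h_i|$, and $g_i,h_i,r_i$ have bounded moments of every order.

For $j\ne i$, $\langle y_j,H_i^{-1}y_i\rangle\prec d^{-1/2}$. By Taylor's theorem, $\nabla L_i(\eta^i-g_iH_i^{-1}y_i)$ differs from $-g_iy_i$ by at most

$$C\,\Gamma g_i^2\max_{j\ne i}\langle y_j,H_i^{-1}y_i\rangle^2\prec1 .$$

Strong convexity now yields

$$\Delta_i=-g_iH_i^{-1}y_i+\epsilon_i,\qquad\|\epsilon_i\|\prec1/d. \tag{3}$$

Thus $\|\Delta_i\|\prec d^{-1/2}$, and $\langle v,\Delta_i\rangle\prec s/d$ whenever $v$ is independent of the $i$th sample and $\|v\|\prec s$.

It follows that removing one sample changes each of the following quantities by $\prec1/d$:

$$k(\eta),\qquad\frac1d\sum_j\chi(r_j). \tag{4}$$

Here $k$ is any function whose gradient and Hessian have bounded norm on bounded balls, and $\chi,\chi',\chi''$ are bounded. To see this, expand to second order about $\eta^i$. For the second quantity, the gradient of the terms $j\ne i$ has norm at most $C\Gamma/d$, and $\langle y_j,\Delta_i\rangle^2\prec1/d$. By Efron-Stein, the variances of both quantities tend to zero.

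*Gaussian fluctuations.* Pass to a subsequence on which $E\|\eta-m\|^2\to\rho^2$ and the limits $(b,u)$ and $\bar m$ exist. Let $E_i$ denote expectation given the first $i$ samples. Then $\eta-m=\sum_iD_i$, where $D_i=(E_i-E_{i-1})\Delta_i$. Put $A=\sum_iE_{i-1}D_iD_i^t$. By (3),

$$\|A\|_{op}\le\sum_i\big(Cd^{-2}+2E_{i-1}\|\epsilon_i\|^2\big)\prec1/d .$$

The difference $\|\eta-m\|^2-\operatorname{tr}A$ is the sum of the martingale differences

$$2\Big\langle\sum_{j<i}D_j,D_i\Big\rangle+\|D_i\|^2-E_{i-1}\|D_i\|^2\prec1/d .$$

Together with (4), this gives $\operatorname{tr}A\to\rho^2$ in $L^2$. By (F4), $(y^\circ)^tAy^\circ\to\rho^2$ in $L^2$. Also $\sum_iE\langle D_i,y^\circ\rangle^4\to0$. Hence (F5) shows that $\langle\eta-m,y\rangle$ tends in law to $N(0,\rho^2)$, uniformly over a set of vectors $y$ that contains $y^\circ$ whp. Applying (4) to the conditional characteristic function proves assertion 2.

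The same set contains a fresh copy of $y_1$ whp. Replacing $\eta$ by $\eta^1$ changes its inner product with that copy by $\prec d^{-1/2}$. Consequently

$$\big(b_1,\langle m,y_1\rangle,\langle\eta^1-m,y_1\rangle\big)\to(b,u,\rho G)\quad\text{in law}. \tag{5}$$

*The inverse Hessian.* Let $H=\nabla^2L(\eta)$ and $\tilde H_i=H-\ell''(r_i)y_iy_i^t$. Then $\tilde H_i-H_i=\sum_{j\ne i}c_{ij}y_jy_j^t$ with $c_{ij}\prec d^{-1/2}$. The resolvent identity gives $\operatorname{tr}H^{-1}-\operatorname{tr}H_i^{-1}\prec d^{-1/2}$ and

$$\big|y_i^t(\tilde H_i^{-1}-H_i^{-1})y_i\big|\le\max_{j\ne i}\big|c_{ij}\langle y_j,H_i^{-1}y_i\rangle\big|\;\Gamma\,\|\tilde H_i^{-1}y_i\|\prec d^{-1/2}.$$

By (F4), both $y_i^tH_i^{-1}y_i$ and $y_i^t\tilde H_i^{-1}y_i$ differ from $\operatorname{tr}H^{-1}$ by $o(1)$ in $L^2$. Define

$$F(s)=\lambda s+\frac1d\sum_i\frac{s\,\ell''(r_i)}{1+s\,\ell''(r_i)} .$$

Expanding $\operatorname{tr}(H^{-1}H)=d$ by the Sherman-Morrison formula gives $F(\operatorname{tr}H^{-1})\to1$ in probability. Let $\kappa_d$ solve $EF(\kappa_d)=1$. Since $(\lambda+N/d)^{-1}\le\kappa_d\le\lambda^{-1}$, one may assume $\kappa_d\to\kappa>0$. By (4), $F(\kappa_d)\to1$ in probability. As $F'\ge\lambda$, it follows that $\operatorname{tr}H^{-1}\to\kappa$ in probability.

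*The limiting equations.* By (3), $r_1+\kappa g_1-h_1\to0$ in probability. Let $h=b+u+\rho G$, define $r$ by $r+\kappa\ell'(r)=h$, and put $g=\ell'(r)$. Then $(r_1,g_1)\to(r,g)$ jointly with (5). Pair the identity $\lambda d\,\eta=-\sum_ig_iy_i$ with $m$ and with $\eta-m$, and take expectations. In the limit,

$$\alpha E[gu]=-\lambda\bar m^2,\qquad\alpha E[g(\rho G-\kappa g)]=-\lambda\rho^2. \tag{6}$$

As a function of $h$, $g$ has derivative $\ell''(r)/(1+\kappa\ell''(r))$. Gaussian integration by parts and $EF(\kappa_d)=1$ give $\alpha E[gG]=\rho(1/\kappa-\lambda)$. Then (6) gives $\alpha\kappa^2Eg^2=\rho^2$.

Since $0\le L(\eta)-L_i(\eta^i)\le\ell(h_i)$, Efron-Stein proves assertion 1 with

$$V=\alpha E\ell(r)+\tfrac\lambda2(\bar m^2+\rho^2).$$

Assertion 3 follows from $h_+=r_++\kappa g$, the triangle inequality, and (2). Under the hypothesis of assertion 4, Cauchy-Schwarz and (6) give

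$$\frac\rho\kappa\ge\alpha E[g(b+G)]=\alpha E[gr]+\lambda(\bar m^2+\rho^2)+\frac\rho\kappa-\lambda\rho .$$

Since $gr\ge\ell(r)\ge0$, assertion 4 follows. □

### 5.3 The Interpolation Weights

In this subsection $a$ is a profile of size $n_0\ge n_*$, and $n_0/2\le n\le2n_0$. The notation of Lemma 1 is kept, with $a_i=a(x^{(i)})$ and $y_i=y(x^{(i)})$. Feasibility means $\sum_iw_iy_i=0$, and

$$n\mu\le Cd\,e^{\beta a_-}\nu. \tag{7}$$

For a large fixed $T$, put $B=\{|a|\le T\}$ and $\mathcal B=\{i:x^{(i)}\in B\}$. Then $c\le\sigma(B)\le C_T$, and $|\mathcal B|/d-(n/n_0)\sigma(B)\to0$ in probability.

**Lemma 4** Fix $T$ and $\varepsilon\in(0,1)$. There is $\delta\in(0,1)$ such that the following hold whp.

1. Every feasible $w$ with $\sum_iw_ia_i\ge-1$ has $\|w\|^2\le C/d$.
2. Every weight vector supported on $\mathcal B$ with $\|\sum_iw_iy_i\|\le\delta$ has more than $(1-\varepsilon)d$ entries of size at least $\delta/d$.
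3. For every unit $\xi$, at most $(1+\varepsilon)d$ indices $i\in\mathcal B$ satisfy $|\langle\xi,y_i\rangle|\le\delta$.

*Proof.* For $\|\theta\|=2$, (7) and (F2) give

$$E\exp\big[(c|\langle\theta,y_i\rangle|-\beta(a_i)_-)_+\big]\le1+Cd/n .$$

The unit ball lies in the convex hull of $5^d$ such vectors. By a Chernoff bound and convexity, whp $\sum_i(c|\langle\theta,y_i\rangle|-\beta(a_i)_-)_+\le Cd$ for all unit $\theta$. Hence, for all $v\in\mathbb R^n$,

$$\Big\|\sum_iv_iy_i\Big\|\le Cd\,\|v\|_\infty+C\sum_i|v_i|(a_i)_-. \tag{8}$$

Given $u,A,Q,r>0$, count the vectors $w'$ that have exactly $k$ nonzero entries, all positive integer multiples of $u$, and that satisfy

$$\sum_iw'_i\le1,\qquad\sum_{w'_i>0}(a_i)_-\le A,\qquad\|w'\|\ge\frac Q{\sqrt d},\qquad\Big\|\sum_iw'_iy_i\Big\|\le r .$$

If the $y_i$ were sampled under $\nu$, the last sum would be log-concave with covariance $\|w'\|^2I$. By (F3), the last condition would then have probability at most $(Cr/Q)^d$. Changing measure by (7), the expected count is at most

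$$\frac{n^k}{k!}\,\frac{u^{-k}}{k!}\Big(\frac{Cd}n\Big)^ke^{\beta A}\Big(\frac{Cr}Q\Big)^d\le(ud)^{-k}e^{\beta A}\Big(\frac{Cr}Q\Big)^d. \tag{9}$$

For assertion 1, let $R=\lceil1+\sum_iw_i(a_i)_-\rceil$. The first step is to prove $\sqrt d\,\|w\|\le CR$, which is trivial if $R>\sqrt d$. Otherwise round $w$ down to multiples of $u=R/d$, obtaining $w'$. Applying (8) to $w-w'$ shows that $w'$ meets the conditions with $A=d$ and $r=CR$. Take $Q=C'R$ with $C'$ large. Then (9) tends to zero even after summing over $k\le d$ and $R\le\sqrt d$. Since $\|w-w'\|^2\le u$, the first step follows. Next, for any $T_1>0$,

$$R\le3+\sum_iw_i(a_i)_+\le3+T_1+\|w\|\Big(\sum_i(a_i-T_1)_+^2\Big)^{1/2}.$$

The last sum has mean at most $Cde^{-cT_1}$ and variance $O(d)$. For a large absolute $T_1$ the last term is at most $R/2$ whp, so $R\le C$.

For assertion 2, round a counterexample down with $u=\delta/d$. Then $k\le(1-\varepsilon)d$, and $\sum_iw_i'\ge1-C_T\delta\ge1/2$. By (8), the conditions hold with $A=Td$, $Q=1/2$, and $r=C_T\delta$. The bound (9) is at most $(C_T\delta^\varepsilon)^d$, which suffices for small $\delta$.

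For assertion 3, (8) gives $\sum_{i\in\mathcal B}|\langle\theta,y_i\rangle|\le C_Td\|\theta\|$. Take a net of the unit sphere with mesh $\varepsilon\delta/(2C_T)$. A counterexample gives a net point $\theta$ with $|\langle\theta,y_i\rangle|\le2\delta$ for more than $(1+\varepsilon/2)d$ indices in $\mathcal B$. By (7) and (F2), this has probability at most

$$\big(C_T/(\varepsilon\delta)\big)^d(C_T\delta)^{(1+\varepsilon/2)d},$$

which tends to zero for small $\delta$. □

The next two proofs share a deterministic inequality. For a function $F$ of $(x,G)$, write $[F]=\int_BE_GF\,d\sigma$. Put $W=(a+G)_+$, so that $\int E_GW^2d\sigma=\int E_G(WG)\,d\sigma=1$. Let $h=b(x)+\langle m,y\rangle+\rho G$, where $|b|\le|a|+1$ and $\rho\ge0$. Then

$$[h_+^2]^{1/2}\ge[Wh_+]\ge\max\Big\{\rho+\zeta\!\int b\,dK,\ \ c\|m\|-C\Big\}-Ce^{-cT}(1+\|m\|+\rho). \tag{10}$$

The first inequality is Cauchy-Schwarz. The final error term bounds the integral of $Wh_+$ outside $B$, by Lemma 1 and $\Psi(a)^{1/2}e^{\beta a_-}\le C(1+|a|)$. The first entry of the maximum comes from $h_+\ge h$ and (1). The second comes from $h_+\ge h\,1_{\langle m,y\rangle>0}$ and

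$$\int\langle m,y\rangle_+dK=\tfrac12\int|\langle m,y\rangle|\,dK\ge c\|m\| .$$

This last bound holds because $K\ge c\nu$ on a set of $\nu$-measure at least $3/4$, while $\nu\{|\langle m,y\rangle|<\|m\|/4\}\le1/2$.

Conditionally on $\mathcal B$, the sites in $B$ are independent with a common law at most $C_T\nu$. Lemma 3 therefore applies to them, and its expression $\alpha E(\cdot)$ is the limit of $(n/n_0)[\,\cdot\,]$. To prove a statement whp, it suffices to condition on any deterministic sequence $|\mathcal B|=N$ with $N/d-(n/n_0)\sigma(B)\to0$, and to prove it along a further subsequence of any subsequence. This reduction is used in both proofs.

**Lemma 5** Fix $\varepsilon\in(0,1)$ and suppose $n/n_0\to1+\varepsilon$. Then whp there is a feasible $w$ with $\sum_iw_ia_i\ge-\varepsilon$.

*Proof.* Take $T$ large in terms of $\varepsilon$, and let $b=1$ or $b=a+\varepsilon$. The first claim is that, for every fixed $R$, whp

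$$\text{no }\eta\text{ with }\|\eta\|\le R\text{ satisfies }b_i+\langle\eta,y_i\rangle\le0\text{ for all }i\in\mathcal B. \tag{11}$$

Otherwise Lemma 3 gives $V\le\lambda R^2/2$ along a subsequence. For small $\lambda$, its third assertion gives $(n/n_0)^{1/2}[h_+^2]^{1/2}\le\rho+e^{-T}$ for large $d$. By (10), $\|m\|\le C(1+\rho)$. Since $\int b\,dK\ge\varepsilon$, a second use of (10) gives

$$\sqrt{1+\varepsilon/2}\,\big(\rho+c\varepsilon-Ce^{-cT}(1+\rho)\big)\le\rho+e^{-T}.$$

For large $T$ this fails for every $\rho\ge0$, proving (11). The same argument applies to a sample of size $\lfloor(1+\varepsilon/2)n_0\rfloor$.

The second claim is that, for some fixed $\tau>0$, whp

$$\max_{i\in\mathcal B}\langle\xi,y_i\rangle>\tau\quad\text{for every unit }\xi. \tag{12}$$

Put $p=(1+\varepsilon/2)/(1+\varepsilon)$ and $\varepsilon'=(1-p)/4$. Take $\delta$ from Lemma 4 for $T$ and $\varepsilon'$, and let $\tau=(\varepsilon'\delta/2)^2$. If (12) fails, choose an offending $\xi$ and let

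$$S=\{i\in\mathcal B:\langle\xi,y_i\rangle\ge-\sqrt\tau\}.$$

Lemma 4 gives $|S|\le(1+\varepsilon')d$. Independently choose a uniformly random set $I$ of $\lfloor(1+\varepsilon/2)n_0\rfloor$ indices. Then $|S\cap I|\le(p+2\varepsilon')d$ whp.

Apply (11) to this subsample with $b=1$ and $R=1/\tau$. By separation, there is a weight vector on $I\cap\mathcal B$ with $\|\sum_iw_iy_i\|\le\tau$. Pairing with $\xi$ shows that its total weight outside $S$ is at most $2\sqrt\tau=\varepsilon'\delta$. It therefore has at most $(p+3\varepsilon')d=(1-\varepsilon')d$ entries of size at least $\delta/d$. This contradicts Lemma 4 and proves (12).

If the conclusion of the lemma fails, the convex hull of the points $(a_i+\varepsilon,y_i)$, $i\in\mathcal B$, misses the ray $[0,\infty)\times\{0\}$. Separation gives $(s,\eta)\ne0$ with $s\ge0$ and $s(a_i+\varepsilon)+\langle\eta,y_i\rangle<0$ on $\mathcal B$. If $\|\eta\|\le sT/\tau$, this contradicts (11). Otherwise $\eta/\|\eta\|$ contradicts (12). □

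**Lemma 6** There is an absolute $\varepsilon_0>0$ with the following property. Suppose $|n/n_0-1|\le\varepsilon_0$, and let $v$ be measurable with $|v|\le\varepsilon_0$ and $n\int\Psi(a+v)\,d\mu\le d$. For each fixed $\tau>0$, whp every feasible $w$ with $\sum_iw_ia_i\ge-1$ satisfies

$$\sum_iw_i(a+v)\big(x^{(i)}\big)\le\tau .$$

*Proof.* Apply Lemma 3 on $\mathcal B$ with $b=a+v$, taking $\lambda$ so small that $\sqrt{2\lambda}+\lambda\sqrt\alpha\le e^{-T}$. Its fourth assertion applies. Define $r(x)=a(x)+v(x)+\langle\eta,y(x)\rangle$ on all of $\mathbb R^d$. By (2), whp

$$\sum_{i\in\mathcal B}r\big(x^{(i)}\big)_+^2\le2e^{-2T}d. \tag{13}$$

It remains to control the sites outside $B$. Choose absolute constants $t_0>2$ and $p_0\in(0,1/10)$ such that

$$3\big(p_0+\Phi(1-t_0)\big)\le e^{-5\beta(t_0+2)}.$$

The first task is to find $s\in[1,C]$ with $s\rho\le1$ such that, for large $d$,

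$$\Delta=(s-1)a+s\langle m,y\rangle\quad\text{satisfies}\quad\nu\{|\Delta|>1\}\le p_0. \tag{14}$$

Recall that $\bar m^2\le\rho\le1$. If $\rho$ is below a small absolute constant, then $s=1$ works by Chebyshev's inequality. Otherwise take $s=1/\rho$, so that $sh=a+G+\Delta+sv$. The third assertion of Lemma 3 and (10) give

$$[(sh_+-W)^2]\le s^2[h_+^2]-2s[Wh_+]+1\le C(\varepsilon_0+e^{-cT})+o(1).$$

Let $T_1\le T$, and take $\varepsilon_0$ small enough that $|sv|\le1/2$. Wherever $|a|\le T_1$, $|\Delta|>1$, and $G>T_1+1$, one has $|sh_+-W|\ge1/2$. Hence

$$\nu\{|\Delta|>1\}\le Ce^{-cT_1}+C_{T_1}(\varepsilon_0+e^{-cT})+o(1).$$

Choosing absolute $T_1$ and then $\varepsilon_0$ proves (14) for all large $T$.

The function

$$D=(s-1)a+s\langle\eta,y\rangle=\Delta+s\langle\eta-m,y\rangle$$

is concave in $x$. By (14) and the second assertion of Lemma 3, whp

$$\nu\{D\ge-2\}\ge\tfrac12,\qquad\nu\{D\ge t_0\}\le\tfrac12e^{-5\beta(t_0+2)}.$$

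By (F1), these two estimates control the entire tail: $\nu\{D\ge t\}\le e^{-5\beta(t+2)}$ for $t\ge t_0$. Thus $\int e^{4\beta D_+}d\nu\le C$.

Since $sr=a+D+sv$, one has $r_+\le(a+D+1)_+$, and $a_-\le D_++1$ wherever $r>0$. By (7), Lemma 1, and Hölder's inequality, whp

$$n\int_{B^c}r_+^2\,d\mu\le Cd\int_{B^c}e^{\beta D_+}(|a|+D_++1)^2\,d\nu\le Cde^{-cT}.$$

Given $\mathcal B$, the sites outside $B$ are independent of $\eta$. Markov's inequality and (13) now show that $\sum_{i\le n}r(x^{(i)})_+^2\le Cde^{-cT}$, with a smaller $c$, with probability at least $1-Ce^{-cT}-o(1)$. On this event, feasibility and Lemma 4 give

$$\sum_iw_i(a+v)\big(x^{(i)}\big)=\sum_iw_ir\big(x^{(i)}\big)\le\|w\|\Big(\sum_ir\big(x^{(i)}\big)_+^2\Big)^{1/2}\le Ce^{-cT/2}.$$

Since $T$ is arbitrarily large, the lemma follows. □

### 5.4 The Equivalent Kernel

**Theorem 1** There is an absolute constant $C$ with the following property. For every $\varepsilon>0$ there is $d_0$ such that, if

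- $d\ge d_0$ and $\mu$ has a log-concave density on $\mathbb R^d$,
- $z$ is interior to the support of $\mu$ and $n\ge(1+\varepsilon)n_*(z)$, and
- $f:\mathbb R^d\to[-1,1]$ is measurable,

then with probability at least $1-\varepsilon$ the Delaunay interpolant on $n$ independent samples from $\mu$ is defined at $z$, and

$$\Big|\hat f(z)-\int f\,dK_n\Big|\le\varepsilon,\qquad\frac1{d+1}\le\sum_iw_i^2\le\frac Cd .$$

*Proof.* Fix a small $\tau\le\varepsilon$. Let $n_0=n/(1+\tau)\ge n_*$, and let $a$ and $K$ be the profile and kernel of size $n_0$. By Lemma 5 and Section 3, whp the Delaunay weights exist and satisfy $\sum_iw_ia_i\ge-\tau$. Lemma 4 gives the upper bound on $\sum_iw_i^2$. The lower bound holds because at most $d+1$ weights are nonzero.

For either sign, put

$$v=\pm\sqrt\tau\Big(f-\int f\,dK\Big)-C_1\tau .$$

If $\tau\le C_1^{-2}$, then $|v|\le3\sqrt\tau$. Since $\Psi''=2\Phi$ and $\int\Phi(a+1)d\sigma\le C$, Taylor's theorem gives

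$$\int\Psi(a+v)\,d\sigma\le1-2\zeta C_1\tau+C\tau\le1-\tau$$

for a large absolute $C_1$ and all small $\tau$. Thus $n\int\Psi(a+v)d\mu\le d$, and Lemma 6 applies. Subtracting $\sum_iw_ia_i\ge-\tau$ from its conclusion gives, whp,

$$\pm\sqrt\tau\Big(\hat f(z)-\int f\,dK\Big)\le(C_1+2)\tau .$$

By Lemma 2, $|\hat f(z)-\int f\,dK_n|\le C\sqrt\tau$. Choose $\tau$ so that this is at most $\varepsilon$. The sequences of $\mu,z,n,f$ were arbitrary, which proves the uniformity. □

**Corollary** Fix $\varepsilon>0$ and let $\mu,z,n$ be as in Theorem 1. Suppose one real response $Y_i$ is observed at each site, independently given the sites, with distribution function $F(\cdot\mid x^{(i)})$. As $d\to\infty$, uniformly in $\mu,z,n,F$,

$$\sup_t\Big|\sum_iw_i1_{\{Y_i\le t\}}-\int F(t\mid x)\,dK_n(x)\Big|\to0\quad\text{in probability}.$$

*Proof.* For each $t$, the conditional variance of the sum is at most $\sum_iw_i^2\le C/d$ whp. Theorem 1 applies to its conditional mean. The same holds for left limits at $t$. Use finitely many quantiles of the kernel-averaged distribution, and monotonicity between them. □

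The restriction on $n$ is essentially necessary. Suppose $n=\lfloor(1-\varepsilon)n_*\rfloor$ with $\varepsilon$ small, and let $a$ be the linear profile of size $n_*$. Lemma 6 applies with the constant function $v=c\varepsilon$. Every feasible vector would have $\sum_iw_i(a_i+v)=c\varepsilon$, so whp none exists. The same is then true of all smaller samples.

## 6 The Unit Hypercube

Now let $\mu$ be uniform on $[0,1]^d$, and let $z\sim\mu$ be independent of the sites. If $z$ is outside the convex hull, use the Delaunay weights of the nearest point of the hull, as in [6].

For $s\ge0$ and $t\in(0,1)$, let $\pi_{s,t}$ be the density on $[0,1]$ proportional to $e^{\theta x-sx^2}$, with $\theta$ chosen so that the mean is $t$. Put $I(s,t)=\int\pi_{s,t}\log\pi_{s,t}$, and let $V(s,t)$ be the variance. Among densities of mean $t$, $\pi_{s,t}$ uniquely minimizes negative entropy plus $s$ times variance. It is a continuous analogue of the weights of Arroyo and Ortiz [1].

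This minimizing property shows that $I(s,t)$ increases strictly with $s$ and is at most $s-\log(2\min(t,1-t))$. The Brascamp-Lieb inequality gives $V(s,t)\le1/(2s)$, so $I(s,t)\to\infty$ as $s\to\infty$. Hence $\bar I(s)=\int_0^1I(s,t)\,dt$ increases continuously from $\alpha_0=\bar I(0)$ to infinity. The constant $e^{\alpha_0}\approx2.14$ is the volume threshold of Dyer, Füredi, and McDiarmid [7].

For $\omega\ge0$, let $m_\omega(t)$ minimize $I(0,m)+\omega(m-t)^2$ over $m$. The function $I(0,\cdot)$ is strictly convex, vanishes at $1/2$, and has derivative $\theta$. So $m_\omega(t)$ moves monotonically from $1/2$ to $t$ as $\omega$ grows, and $\bar J(\omega)=\int_0^1I(0,m_\omega(t))\,dt$ increases strictly and continuously from $0$ toward $\alpha_0$. Define

$$k_{\alpha,t}=\begin{cases}\pi_{s,t},&\alpha=\bar I(s)>\alpha_0,\\ \pi_{0,m_\omega(t)},&\alpha=\bar J(\omega)<\alpha_0.\end{cases}$$

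**Lemma 7** Let $a$ be a profile of size $n_0$. Let $\pi$ be a log-concave probability density on the cube with $\int a\,d\pi\ge0$. If $\log\pi\le L$ with $\pi$-probability at least $0.9$, then $n_0\le8de^L$.

*Proof.* The tail $S(t)=\pi\{a\ge t\}$ is log-concave, and $\pi\{S(a)\le u\}\le u$. Jensen's inequality gives $\log S(0)\ge\int\log S(a)\,d\pi\ge-1$. Therefore

$$d/n_0\ge\tfrac12\mu\{a\ge0\}\ge\tfrac12e^{-L}(e^{-1}-0.1)\ge e^{-L}/8.\qquad\square$$

**Theorem 2** Suppose $d,n\to\infty$ and $(\log n)/d\to\alpha\in[0,\infty)$, with $\alpha\ne\alpha_0$. Let $f$ be a fixed bounded measurable function of the first $k$ coordinates. For uniform sites and an independent uniform query, $\sum_iw_i^2\to0$ and

$$\hat f(z)-\int_{[0,1]^k}f(x)\prod_{j=1}^kk_{\alpha,z_j}(x_j)\,dx\to0,$$

both in probability.

*Proof.* Divide the coordinates into $\lfloor d/k\rfloor$ blocks of length $k$, ignoring the remainder. The problem is invariant in law under permutations of the blocks.

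*The case $\alpha=\bar I(s)>\alpha_0$.* Take $s'<s$ and $\pi'=\bigotimes_j\pi_{s',z_j}$. By the law of large numbers, whp the density condition of Lemma 7 holds with $L=d(\bar I(s')+\alpha)/2$. For large $d$, $8de^L<n/2$.

Applying the lemma to the linear profile gives $n_*(z)\le n/2$, so Theorem 1 applies. Applying it to the profile of size $n$ gives $\int a\,d\pi'<0$, that is,

$$\int\|x-z\|^2dK_n<\sum_jV(s',z_j).$$

Put $\pi=\bigotimes_j\pi_{s,z_j}$, and let $\mathrm{KL}$ denote relative entropy. Both $\pi$ and $K_n$ have mean $z$, so

$$\mathrm{KL}(K_n\|\pi)=\mathrm{KL}(K_n\|\mu)-\sum_jI(s,z_j)+s\Big(\int\|x-z\|^2dK_n-\sum_jV(s,z_j)\Big).$$

Lemma 1 gives $\mathrm{KL}(K_n\|\mu)\le\log n+C$. Letting $s'\uparrow s$ shows that $\mathrm{KL}(K_n\|\pi)/d\to0$ in probability.

Relative entropy with respect to a product dominates the sum of the relative entropies of the block marginals. By symmetry, the term for the first block tends to zero in probability. Pinsker's inequality and Theorem 1 finish this case.

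*The case $\alpha=\bar J(\omega)<\alpha_0$.* Let $p=\sum_iw_ix^{(i)}$ be the projection of $z$, let $m_j=m_\omega(z_j)$, and put $\pi=\bigotimes_j\pi_{0,m_j}$. First,

$$E\|p-z\|^2\le E\|m-z\|^2+o(d). \tag{15}$$

If $\omega=0$, this follows by comparing $p$ with the sample mean. If $\omega>0$, Lemma 7 and Theorem 1 show as above that $(m_{\omega'}(z_j))_j$ is in the hull whp for each $\omega'<\omega$. Letting $\omega'\uparrow\omega$ gives (15).

Given the sites and $z$, draw indices $i,i'$ independently according to $w$, and call the corresponding sites $X,X'$. The definition of $m$ gives

$$\log\pi(x)=\sum_jI(0,m_j)+2\omega\langle z-m,x-m\rangle ,$$

and $|\log\pi|\le2\omega d$ on the cube. Also

$$2\langle z-m,p-m\rangle=\|z-m\|^2+\|p-m\|^2-\|p-z\|^2. \tag{16}$$

By (15), $E\log\pi(X)\ge\alpha d-o(d)$. On the other hand, $P(\log\pi(X)>(\alpha+\tau)d)\le ne^{-(\alpha+\tau)d}\to0$ for each $\tau>0$. Hence $d^{-1}\log\pi(X)\to\alpha$ in probability.

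Given $z$, the law of $X$ is at most $n\mu$. On $\{i\ne i'\}$, the law of $(X,X')$ is at most $n^2\mu\otimes\mu$. Wherever $\log\pi\ge(\alpha-\tau)d$, one has $n\mu\le e^{2\tau d}\pi$ for large $d$. Thus events of exponentially small probability under $\pi$ have vanishing probability for $X$. The same holds for $\pi\otimes\pi$ and the pair $(X,X')$ on $\{i\ne i'\}$. Hoeffding's inequality therefore gives

$$\frac{\langle z-m,X-m\rangle}d\to0,\qquad\frac{\|X-m\|^2}d\to\bar V,\qquad1_{\{i\ne i'\}}\frac{\langle X-m,X'-m\rangle}d\to0,$$

where $\bar V=\int_0^1V(0,m_\omega(t))\,dt>0$. These variables are bounded, so they converge in mean. The first limit, (15), and (16) give $E\|p-m\|^2=o(d)$. The other two give

$$E\|p-m\|^2/d=\bar V\,P(i=i')+o(1).$$

Hence $E\sum_iw_i^2=P(i=i')\to0$.

For a block $A$, let $g_A(x)=f(x_A)-\int f(x_A)\,d\pi$. The same use of Hoeffding's inequality shows that the average of $g_A(X)g_A(X')$ over blocks tends to zero in mean. By symmetry, its expectation is $E\big(\sum_iw_ig_A(x^{(i)})\big)^2$ for the first block. □

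## 7 Discussion

Theorem 1 explains how an interpolant can behave like a regressor. At a prescribed query, the Delaunay weights act as a kernel average with effective sample size of order $d$. Independent noise of bounded variance contributes an error of order $d^{-1/2}$, however large the simplices are. The bias is that of $K_n$. The corollary extends this to the distribution prediction problem of [15], with only one response per site.

The error can be far below the worst case bound. In Theorem 2, suppose $\alpha=\bar I(s)>\alpha_0$ and $\nabla f$ is $\gamma$-Lipschitz. The limiting kernel has mean $z$ and coordinate variances at most $1/(2s)$, so

$$|\hat f(z)-f(z)|\le\frac{\gamma k}{4s}+o(1)$$

in probability. The bound in [15] is at least of order $\gamma d$ in the same setting.

For uniform data, the relevant measure of sparsity is $(\log n)/d$, as it is for kernel density estimation [3]. If $n\to\infty$ while $\log_dn$ stays bounded, then $\alpha=0$ and the projected interpolant tends to the global mean of $f$. The four real-valued data sets of [15] have $(\log n)/d$ between about $0.31$ and $0.52$, below $\alpha_0\approx0.76$. At those values the limit shrinks the query toward the center of the cube and then smooths. Those data sets are not uniform, so the comparison is only suggestive.

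The proofs give no practical value of $d_0$, and they do not identify the constant in the $1/d$ noise variance. Theorem 1 concerns a query and a bounded function chosen before the sites are drawn. Projection onto the hull is analyzed only for the cube and for functions of a fixed number of coordinates.

## 8 Conclusion

This work contributes 1) an explicit equivalent kernel and the sharp order of the noise variance for high-dimensional Delaunay interpolation, uniformly over log-concave sampling densities, bounded functions, and sample sizes $n\ge(1+\varepsilon)n_*$ (Section 5); and 2) the limit for uniform data on the hypercube and functions of a fixed number of coordinates, on both sides of the convex hull threshold (Section 6). In these settings, the accuracy of the interpolant is determined by a deterministic smoothing problem.
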